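# RANDOM PRODUCTS OF RELAXED PROJECTIONS AND FINITE VON NEUMANN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a von Neumann algebra. Call a closed convex set *affiliated* with $\mathcal M$ if it is invariant under the unitary operators that commute with $\mathcal M$. From an exact criterion valid in every von Neumann algebra we obtain:

> All random products of relaxed projections onto finitely many affiliated sets converge in norm if and only if $\mathcal M$ is finite.

The relaxation parameters stay in a compact subinterval of $]0,2[$. No regularity or compactness is assumed. For projections in a finite algebra with a trace, the convergence is geometric outside a subspace of small trace. For arbitrary intersecting convex sets, we show that Bauschke's innate regularity, restricted to the orbit of the starting point, is necessary as well as sufficient for the unrelaxed products to converge in all orders. Applications concern group-invariant subspaces, stationary random media, and the block Kaczmarz method for integer matrices.

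## 1. Introduction, facts, and notation

Let $C_1,\dots,C_N$ be closed convex subsets of a Hilbert space $X$ with a common point, and let $P_1,\dots,P_N$ be their projections. A *control* is any mapping $r\colon\mathbb N\to\{1,\dots,N\}$. It is *random* if every index occurs infinitely often. A control and a point $x_0$ generate the *product*
$$x_{n+1}:=(1-\alpha_n)x_n+\alpha_nP_{r(n)}x_n .$$
We always require $\alpha_n(2-\alpha_n)\ge\beta$ for some $\beta>0$. The product is *unrelaxed* if $\alpha_n\equiv1$.

When does the product converge in norm, whatever the order? For unrelaxed products, the principal answers are these.

*Von Neumann [20], Halperin [12], Sakai [23]:* For subspaces it does if $N=2$. For larger $N$ it does under periodic or quasi-periodic control; see [9] for recent work on controls.

*Práger [22], Amemiya and Ando [1]:* For subspaces it does if $\dim X<\infty$, and weak convergence always holds.

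*Bruck [6], Dye and Reich [8]:* A random product converges in norm if one set is compact, and weakly if the sets share a weak internal point.

*Bauschke [3]:* Norm convergence holds if the tuple is innately boundedly regular. For subspaces this means that all sums $\sum_{j\in J}C_j^\perp$ are closed. Güntürk and Thao [11] and Bauschke and Tung [4] draw further conclusions from that hypothesis.

*Hundal [13], Paszkiewicz [21], Kopecká and Müller [16], Kopecká and Paszkiewicz [17]:* Norm convergence can fail for two convex sets and for three subspaces.

*Kopecká [15]:* Three subspaces with trivial intersection have a closed sum of complements exactly when all products converge for every choice of three smaller subspaces. There is a combinatorial version for more subspaces.

For $N\ge3$ and arbitrary order, these norm convergence theorems rest on compactness or on positive angles. Infinite homogeneous systems, such as convolution equations on a group or sampling problems with random erasures, often have neither. They do have a finite dimension per site, in the sense of Murray and von Neumann.

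*Our aim is to show that this kind of finiteness can replace regularity, and to determine exactly how much of it is needed.*

Theorem 3.2 treats projections $p_1,\dots,p_N$ in any von Neumann algebra $\mathcal M$. All products onto all affiliated convex sets $C_i\subseteq p_iX$ converge, under every control, if and only if every *three* of the $p_i$ satisfy a Fredholm condition relative to $\mathcal M$. In particular, the norm convergence problem of Amemiya and Ando has a positive answer in precisely the finite algebras (Corollary 3.4). Theorem 3.3 is a converse of Bauschke's theorem for arbitrary convex sets. Theorem 3.6 gives a rate for subspaces in the presence of a trace, and contains his theorem on subspaces as the case $\mathcal M=B(X)$.

Our induction on the number of letters in a word is the one in [3, Proposition 3.2]. Finite algebras have appeared before in connection with *decreasing* sequences of positive contractions; see [2] and the work of H. Ando cited there. That argument takes adjoints of reversed products, whose strong convergence comes from monotonicity.

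Section 2 prepares four tools. Section 3 contains the theorems and examples.

The space $X$ is complex. Lemma 2.2 and Theorem 3.3 hold verbatim in real spaces, and real subspaces may be complexified. We put $C_J:=\bigcap_{j\in J}C_j$ and $C:=C_{\{1,\dots,N\}}$. A *word* is a finite, possibly empty, composition of the $P_i$.

**Facts 1.1** (see [3, Section 1]). (i) For $0<\alpha<2$, the mapping $R=(1-\alpha)I+\alpha P_i$ is nonexpansive, and
$$\|x-c\|^2-\|Rx-c\|^2\ge\alpha(2-\alpha)\,d^2(x,C_i)\qquad(c\in C_i).$$
(ii) If $T$ is nonexpansive and fixes $C_J$ pointwise, then $\|x-Tx\|\le2d(x,C_J)$.

Throughout, $\mathcal M$ is a von Neumann algebra on $X$, and $\mathcal U$ is the unitary group of its commutant $\mathcal M'$. For projections in $\mathcal M$, we write $e\sim f$ if $e=v^*v$ and $f=vv^*$ for some $v\in\mathcal M$, and $e\precsim f$ if $e\sim f'\le f$. A projection is *finite* if it is equivalent to no proper subprojection. The algebra is finite if $I$ is.

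**Facts 1.2** (see [14, Chapters 6–8]).

(i) A finite join of finite projections is finite, and $f-f\wedge(I-h)\precsim h$. For each $f$ there is a largest central projection $z$ such that $zf$ is finite.

(ii) Let $z$ be a central projection, and let $cg$ be infinite for every nonzero central projection $c\le z$. If $e\le z$ is finite or countably decomposable, then $e\precsim g$.

(iii) If no nonzero subprojection of $z$ is finite, then every $f\le z$ dominates an orthogonal sequence of projections equivalent to $f$.

(iv) A nonzero finite algebra has a normal tracial state. Every normal state of $\mathcal M$ is a vector state of $\mathcal M\otimes I$ on $X\otimes\ell_2$.

(v) If $\mathcal A$ is a von Neumann algebra and $\|ay\|\le\kappa\|ax\|$ for all $a\in\mathcal A$, then $y=bx$ with $b\in\mathcal A'$ and $\|b\|\le\kappa$. (Extend $ax\mapsto ay$ by zero on $(\mathcal Ax)^\perp$.)

**Fact 1.3** [17, Lemma 2.3]. For each $\varepsilon>0$ there is a number $\nu(\varepsilon)\ge1$ with the following property. Let $\eta>0$. Let $A\subseteq E$ be separable Hilbert spaces with $A$ and $E\ominus A$ infinite dimensional, let $u,v\in A$ be orthonormal, and put $L=\operatorname{span}\{u,v\}$. Then there are a closed subspace $B\subseteq E$ with $\|P_A-P_B\|<\eta$, and a word $\psi$ in $P_L,P_A,P_B$ containing $P_L$ at most $\nu(\varepsilon)$ times, such that $\|\psi u-v\|<3\varepsilon$.

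**Fact 1.4** [10, Proposition 2.2 and Theorem 4.2]. Let $\tau$ be a faithful normal semifinite trace on $\mathcal M$. For $a\in\mathcal M$ and $t>0$ put
$$\mu_t(a):=\inf\{\|a(I-g)\|:g\in\mathcal M\text{ a projection},\ \tau(g)\le t\},\qquad \Lambda_t(a):=\exp\int_0^t\log\mu_s(a)\,ds .$$
The infimum is attained at a spectral projection of $|a|$, and $\Lambda_t(ab)\le\Lambda_t(a)\Lambda_t(b)$.

## 2. Four tools

**Definition 2.1** (Tool 1: steadiness). Let $0\in C$, and let $D$ be a bounded set which every $P_i$ maps into itself. An index set $J$ is *steady on $D$* if, for all points $x_n\in D$ and all words $W_n$ in $(P_j)_{j\in J}$,
$$\|x_n\|-\|W_nx_n\|\to0\quad\text{implies}\quad x_n-W_nx_n\to0 .$$

This is condition $(*)$ of [3], restricted to $D$. The empty index set is steady. If all proper subsets of $J$ are steady, only words containing every letter of $J$ need to be tested.

**Lemma 2.2.** *In the setting of Definition 2.1:*

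(i) *If $\{1,\dots,N\}$ is steady on $D$, then every unrelaxed product starting in $D$ converges in norm.*

(ii) *Let all proper subsets of $J$ be steady on $D$. Suppose $x_n\in D$, each $W_n$ uses exactly the letters of $J$, and $\|x_n\|-\|W_nx_n\|\to0$. Then $d(x_n,C_j)\to0$ and $d(W_nx_n,C_j)\to0$ for all $j\in J$.*

(iii) *If $|J|\le2$ and $C_j=-C_j$ for $j\in J$, then $J$ is steady on $D$.*

(iv) *If all unrelaxed products converge in norm, from every point of $X$, then so do all relaxed products. The limit lies in each set that is used infinitely often.*

*Proof.* (i) The norms of the iterates converge, so steadiness makes the sequence Cauchy.

(ii) Norms decrease along a word, so each part of $W_n$ loses at most as much norm as $W_n$ does. Let $w_n$ be the point reached just before the first use of $P_j$. Steadiness of $J\setminus\{j\}$ gives $x_n-w_n\to0$, and Facts 1.1(i) gives $d(w_n,C_j)\to0$. Let $w_n'\in C_j\cap D$ be the point reached just after the last use of $P_j$. Steadiness of $J\setminus\{j\}$ gives $w_n'-W_nx_n\to0$.

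(iii) Delete consecutive repetitions of letters, and let $z_0,z_1,\dots,z_m$ be the resulting alternating path. The numbers $g_n:=\|z_n-z_{n+1}\|$, $1\le n<m$, decrease. So $z_m$, and by symmetry $-z_m$, is within $g_n$ of both sets. The variational inequality for the projection $z_{n+1}$ of $z_n$ gives
$$\operatorname{Re}\langle z_n-z_{n+1},-z_m\rangle\le g_n^2+\operatorname{Re}\langle z_n-z_{n+1},z_{n+1}\rangle\le\|z_n\|^2-\|z_{n+1}\|^2 .$$
The last step uses $\operatorname{Re}\langle z_n-z_{n+1},z_{n+1}\rangle\ge0$. Summing, we get
$$\|z_1-z_m\|^2=\|z_1\|^2-\|z_m\|^2+2\operatorname{Re}\langle z_1-z_m,-z_m\rangle\le3(\|z_1\|^2-\|z_m\|^2).$$
Also $\|z_0-z_1\|^2\le\|z_0\|^2-\|z_1\|^2$.

(iv) Let $R$ be a relaxation of $P=P_i$, and let $x,z\in X$. Put $a=Pz-Px$, $w=Px-x$ and $w'=Pz-z$. Since $z-x=a+w-w'$ and $\operatorname{Re}\langle a,w'\rangle\le0$, we have $\|z-x\|^2\ge\|a\|^2+2\operatorname{Re}\langle a,w\rangle$. Hence
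$$\|Pz-Rx\|^2\le\|Pz-x\|^2=\|a+w\|^2\le\|z-x\|^2+d^2(x,C_i).$$
Given a relaxed product $(x_n)$, let $(z_n)_{n\ge m}$ be the unrelaxed product with the same control and $z_m=x_m$. Then
$$\sup_{n\ge m}\|z_n-x_n\|^2\le\sum_{n\ge m}d^2(x_n,C_{r(n)}).$$
The series converges by Facts 1.1(i). Since $(z_n)$ converges and $m$ is arbitrary, $(x_n)$ is Cauchy. The last assertion follows from $d(x_n,C_{r(n)})\to0$. □

Part (ii) is the splitting argument of [3]. Convergence for two symmetric sets is due to Bruck and Reich [7]; see [18] for estimates like the one in (iii).

**Definition 2.3** (Tool 2: affiliated sets). A nonempty closed convex set $K$ is *affiliated* with $\mathcal M$ if $uK=K$ for all $u\in\mathcal U$. For $x\in X$ put
$$D_x:=\{ax:a\in\mathcal M,\ \|a\|\le1\}.$$

An affiliated set is symmetric and contains $0$. A closed subspace is affiliated exactly when its projection belongs to $\mathcal M$. Other examples are the sets $\{x:\|ax\|\le1\}$ with $a\in\mathcal M$, and their intersections. For $\mathcal M=B(X)$, the affiliated sets are the balanced ones.

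**Lemma 2.4.** *If $K$ is affiliated with $\mathcal M$, then $P_K$ maps every $D_x$ into itself.*

*Proof.* The mapping $P_K$ is nonexpansive and commutes with $\mathcal U$. So $y=P_Kx$ satisfies $\|y-e^{ith}y\|\le\|x-e^{ith}x\|$ for all self-adjoint $h\in\mathcal M'$ and $t>0$. Divide by $t$ and let $t\to0$ to get $\|hy\|\le\|hx\|$. Taking $h=|b|$ gives $\|by\|\le\|bx\|$ for all $b\in\mathcal M'$. By Facts 1.2(v), $P_Kx\in D_x$. Finally, if $x'\in D_x$, then $P_Kx'\in D_{x'}\subseteq D_x$. □

The set $D_x$ need not be compact, even when $\mathcal M$ is abelian. The next lemma takes the place of compactness. It is a cocompactness statement of the kind used in concentration analysis [24].

**Lemma 2.5.** *Let $f\in\mathcal M$ be a finite projection, let $(a_n)$ be bounded in $\mathcal M$, and let $y_n=fa_nx$. If $u_ny_n\to0$ weakly for every sequence $(u_n)$ in $\mathcal U$, then $y_n\to0$ in norm.*

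*Proof.* Every contraction in $\mathcal M'$ is half a sum of four unitaries. Therefore
$$\langle y_n,b_n\zeta\rangle\to0\quad\text{for all }\zeta\in X\text{ and all bounded }(b_n)\text{ in }\mathcal M'.\tag{2.1}$$
Replace $X,\mathcal M,x$ by $X\otimes\ell_2$, $\mathcal M\otimes I$, $x\otimes\delta_1$. Statement (2.1) survives: the new commutant consists of matrices with entries in $\mathcal M'$, and it suffices to test vectors $\zeta\otimes\delta_k$. Now every normal state is a vector state.

Call $\zeta\in fX$ *tracial* if $\omega:=\langle\,\cdot\,\zeta,\zeta\rangle$ is a trace on $f\mathcal Mf$. For such $\zeta$, let $c\in f\mathcal Mf$, $a\in\mathcal M$ and $h=fa^*af$. Then
$$\|ac\zeta\|^2=\omega(c^*hc)=\omega(h^{1/2}cc^*h^{1/2})\le\|c\|^2\|a\zeta\|^2 .$$
By Facts 1.2(v),
$$c\zeta=b\zeta\quad\text{for some }b\in\mathcal M'\text{ with }\|b\|\le\|c\|.\tag{2.2}$$

Let $z$ be the projection onto the closed span of all $a\zeta$, with $a\in\mathcal M$ and $\zeta$ tracial. This space is invariant under $\mathcal M$ and $\mathcal U$, so $z$ is central. If $g:=f(I-z)$ were nonzero, $g\mathcal Mg$ would have a normal tracial state $\tau_0$. The state $a\mapsto\tau_0(gag)$ would be given by a tracial unit vector in $gX$, contrary to the definition of $z$. Thus $f\le z$, and $y_n=fa_nzx$.

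Given $\varepsilon>0$, choose a finite sum $x'=\sum_lc_l\zeta_l$, with $c_l\in\mathcal M$ and $\zeta_l$ tracial, such that $\|zx-x'\|<\varepsilon$. By (2.2),
$$fa_nx'=\sum_l(fa_nc_lf)\zeta_l=\sum_lb_{n,l}\zeta_l,$$
where the $b_{n,l}\in\mathcal M'$ are bounded. So $\langle y_n,fa_nx'\rangle\to0$ by (2.1). Consequently $\limsup\|y_n\|^2\le\varepsilon\|x\|\sup_n\|a_n\|^2$. □

**Definition 2.6** (Tool 3: locally Fredholm tuples). For projections $(p_j)_{j\in J}$ in $\mathcal M$ put
$$\Delta_J:=\sum_{j\in J}(I-p_j),\qquad f_\lambda:=1_{[0,\lambda[}(\Delta_J)\quad(\lambda>0).$$
Let $z_\lambda$ be the largest central projection for which $z_\lambda f_\lambda$ is finite. The tuple is *locally Fredholm* if $z_\lambda\uparrow I$ as $\lambda\downarrow0$.

In a factor, this says that some $f_\lambda$ is finite. In $B(X)$, it says that $\bigcap_jp_jX$ is finite dimensional and $\sum_j(p_jX)^\perp$ is closed. In a finite algebra, every tuple is locally Fredholm.

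**Lemma 2.7.** *Suppose $(p_j)_{j\in J}$ is not locally Fredholm, and let $\lambda_1>\lambda_2>\dots>0$. Then there are a nonzero projection $e\in\mathcal M$ and elements $v_n\in\mathcal M$ such that*
$$v_m^*v_n=\delta_{mn}e,\qquad\|(I-p_j)v_n\|^2\le\lambda_n\quad(j\in J).$$

*Proof.* Put $z=I-\sup_\lambda z_\lambda\ne0$ and $h_n=zf_{\lambda_n}$. Then $ch_n$ is infinite for every nonzero central projection $c\le z$. Since $I-p_j\le\Delta_J$, it suffices to find mutually orthogonal projections $e_n\le h_n$, all equivalent to one $e\ne0$.

*Case 1: there is a nonzero finite $e\le z$.* Suppose $e_1,\dots,e_{n-1}$ have been chosen, and put $g=h_n\wedge(I-\sum_{l<n}e_l)$. By Facts 1.2(i), $h_n-g$ is finite. Hence $cg$ is infinite for every nonzero central $c\le z$. Facts 1.2(ii) provides $e_n\le g$ with $e_n\sim e$.

*Case 2: there is none.* Put $d_n=h_n-h_{n+1}$ and $d_\infty=\bigwedge_nh_n$. By Facts 1.2(iii), each $d_n$, including $d_\infty$, dominates orthogonal projections $d_{n,1},d_{n,2},\dots$ equivalent to it. The projections
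$$g_l:=d_{\infty,l}+\sum_{l\le n<\infty}d_{n,l}$$
are mutually orthogonal, with $g_l\le h_l$ and $g_l\sim h_l$. Take a nonzero countably decomposable $e\le z$, for instance the support of a vector state. By Facts 1.2(ii), $e\precsim g_l$ for every $l$. □

**Definition 2.8** (Tool 4: escaping paths). Let $K_1,K_2,K_3$ be closed subspaces of $\ell_2$. A sequence $(\xi_t)$ is an *escaping path* with control $r$ if:

(a) $\sum_t\|P_{K_{r(t)}}\xi_t-\xi_{t+1}\|<\infty$;

(b) for each $n$, the coordinate $\xi_t(n)$ vanishes for all but finitely many $t$;

(c) $(\xi_t)$ has an orthonormal subsequence.

**Lemma 2.9.** *Some triple of subspaces has an escaping path.*

*Proof.* We follow the gluing in [17, Lemma 2.5] and keep track of (b). Divide the standard basis into a sequence $(e_k)_{k\ge1}$ and infinite sets spanning spaces $G_k,G_k'$ $(k\ge1)$. Put
$$L_k=\operatorname{span}\{e_k,e_{k+1}\},\qquad A_k=L_k\oplus G_k,\qquad E_k=A_k\oplus G_k'.$$
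Choose $\eta_k>0$ with $\eta_{k\pm1}\le2^{-k}/\nu(2^{-k})$ for all $k\ge2$. Fact 1.3 gives $B_k\subseteq E_k$ and words $\psi_k$ with $\|P_{A_k}-P_{B_k}\|<\eta_k$ and $\|\psi_ke_k-e_{k+1}\|<3\cdot2^{-k}$.

Let $K_1$ be the closed span of the $A_k$. Let $K_2$ and $K_3$ be the orthogonal sums of the $B_k$ with $k$ even and $k$ odd, respectively. On $E_k$, for $k\ge2$, the projection onto $K_1$ agrees with $P_{A_k}$. The projection onto the sum with the parity of $k$ agrees with $P_{B_k}$. The remaining projection agrees with $P_{B_{k-1}}+P_{B_{k+1}}$, and so differs there from $P_{L_k}$ by at most $\eta_{k-1}+\eta_{k+1}$.

For $k=2,3,\dots$, run $\psi_k$ from $e_k$ and replace the final point by $e_{k+1}$. Concatenate these paths. The $k$th piece lies in $E_k$ and contributes at most $5\cdot2^{-k}$ to (a). Properties (b) and (c) follow from the construction. □

## 3. The main results

We begin with the step in which finiteness is used.

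**Proposition 3.1.** *Let $p_1,\dots,p_N\in\mathcal M$ be projections such that $(p_j)_{j\in J}$ is locally Fredholm whenever $|J|=3$. Let $C_i\subseteq p_iX$ be affiliated with $\mathcal M$. Then every index set is steady on every $D_x$.*

*Proof.* By Lemma 2.4, $D_x$ is invariant. We use induction on $|J|$, starting from Lemma 2.2(iii). Let $|J|\ge3$. Suppose that $x_n\in D_x$, that $W_n$ uses exactly the letters of $J$, and that $x_n':=W_nx_n$ satisfies $\|x_n\|-\|x_n'\|\to0$. Put $y_n=x_n-x_n'$. Then $y_n=a_nx$ with $a_n\in\mathcal M$ and $\|a_n\|\le2$. By Lemma 2.2(ii),
$$d(x_n,C_j)\to0,\qquad d(x_n',C_j)\to0\qquad(j\in J).\tag{3.1}$$

*Step 1: $u_ny_n\to0$ weakly for every sequence $(u_n)$ in $\mathcal U$.* Consider any subsequence along which $u_nx_n$ and $u_nx_n'$ have weak limits $w$ and $w'$. The functions $d(\cdot,C_j)$ are $\mathcal U$-invariant and weakly lower semicontinuous, so (3.1) gives $w,w'\in C_J$.

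For $c\in C_J$, the word $W_n$ fixes $u_n^*c$. Hence $\|x_n'-u_n^*c\|\le\|x_n-u_n^*c\|$, that is,
$$2\operatorname{Re}\langle u_ny_n,c\rangle\le\|x_n\|^2-\|x_n'\|^2 .$$
In the limit, $\operatorname{Re}\langle w-w',c\rangle\le0$. Since $C_J$ is convex and symmetric, we may take $c=(w-w')/2$. Thus $w=w'$. (For $u_n=I$, this is the type of argument used in [1, 8].)

*Step 2: $y_n\to0$ in norm.* Choose $J_0\subseteq J$ with three elements, and let $f_\lambda,z_\lambda$ be as in Definition 2.6 for $J_0$. Write
$$y_n=(I-z_\lambda)y_n+z_\lambda(I-f_\lambda)y_n+z_\lambda f_\lambda y_n .$$
The first term has norm at most $2\|(I-z_\lambda)x\|$, because $z_\lambda$ is central. By (3.1), $\Delta_{J_0}y_n\to0$, so the second term tends to $0$. The projection $z_\lambda f_\lambda$ is finite and commutes with $\mathcal U$, so the third term tends to $0$ by Step 1 and Lemma 2.5. Therefore
$$\limsup_n\|y_n\|\le2\|(I-z_\lambda)x\|.$$
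Let $\lambda\downarrow0$. □

**Theorem 3.2.** *For projections $p_1,\dots,p_N$ in a von Neumann algebra $\mathcal M$, the following are equivalent.*

(i) *The triple $(p_j)_{j\in J}$ is locally Fredholm whenever $|J|=3$.*

(ii) *For all closed convex sets $C_i\subseteq p_iX$ affiliated with $\mathcal M$, every relaxed product converges in norm, for every control and every starting point.*

(iii) *For all closed subspaces $C_i\subseteq p_iX$ affiliated with $\mathcal M$, every unrelaxed product converges in norm, for every control and every starting point.*

*Proof.* Proposition 3.1 and Lemma 2.2(i),(iv) show that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that $(p_1,p_2,p_3)$, say, is not locally Fredholm. Take $K_1,K_2,K_3$, $r$ and $(\xi_t)$ from Lemma 2.9. By property (b), there are $\lambda_1>\lambda_2>\dots>0$ with
$$\sum_n\lambda_n<1,\qquad\sum_t\sum_n\sqrt{\lambda_n}\,|\xi_t(n)|<\infty.\tag{3.2}$$
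With $e$ and $v_n$ from Lemma 2.7, define an isometry
$$V\colon\ell_2\otimes eX\to X,\qquad V(\delta_n\otimes\zeta)=v_n\zeta .$$
For $i=1,2,3$ we have $\|(I-p_i)V\|^2\le\sum_n\lambda_n<1$. So $A_i:=p_iV$ is bounded below, and $V_i:=A_i|A_i|^{-1}$ is an isometry into $p_iX$. Now $V_i-A_i=V_i(I-|A_i|)$, and
$$(I-|A_i|)^2\le I-|A_i|^2=V^*(I-p_i)V.$$
Hence
$$\|(V_i-V)\theta\|\le2\|(I-p_i)V\theta\|\qquad(\theta\in\ell_2\otimes eX).\tag{3.3}$$
For $u\in\mathcal U$ we have $uV=V(I\otimes u)$. The same identity follows for $A_i$ and then for $V_i$. Thus $C_i:=V_i(K_i\otimes eX)$ is a closed subspace of $p_iX$ affiliated with $\mathcal M$. Put $C_i=\{0\}$ for $i>3$.

Fix a unit vector $\zeta\in eX$, and set $\theta_t=\xi_t\otimes\zeta$ and $w_t=V\theta_t$. For $i=r(t)$ we have $P_iV_i\theta_t=V_i(P_{K_i}\xi_t\otimes\zeta)$. Therefore
$$\|P_iw_t-w_{t+1}\|\le\|(V-V_i)\theta_t\|+\|P_{K_i}\xi_t-\xi_{t+1}\|+\|(V_i-V)\theta_{t+1}\|.$$
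The right side is summable in $t$, by (a), (3.2) and (3.3). Choose $m$ so that its sum over $t\ge m$ is below $1/2$. The unrelaxed product that starts at $w_m$ and follows $r$ from time $m$ stays within $1/2$ of $(w_t)$. Since $(w_t)$ has an orthonormal subsequence, this product is not Cauchy. So (iii) fails. □

The controls here need not use every index. If only random controls are admitted, (i) remains sufficient, but for $N\ge4$ it is not necessary (take $p_4=0$). For $\mathcal M=B(X)$, the equivalence of (i) and (iii) is essentially due to Kopecká [15]. So is the idea of placing a divergent configuration inside almost touching subspaces.

The next theorem involves neither an algebra nor a symmetry. A word is *full* if it contains all $N$ letters.

**Theorem 3.3.** *Let $C_1,\dots,C_N$ be any closed convex sets with a common point. Let $x_0\in X$, and let $O$ be the closure of $\{Wx_0:W\text{ a word}\}$. The following are equivalent.*

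(i) *The unrelaxed product starting at $x_0$ converges in norm for every control.*

(ii) *$O$ is compact.*

(iii) *The tuple is innately regular on $O$: for every nonempty $J$ and all $y_n\in O$,*
$$\max_{j\in J}d(y_n,C_j)\to0\quad\text{implies}\quad d(y_n,C_J)\to0 .$$

*In this case $d(Wx_0,C)\to0$ as $k\to\infty$, uniformly over all compositions $W$ of $k$ full words.*

*Proof.* Translate so that $0\in C$. Passing to convergent subsequences shows that (ii) implies (iii).

Assume (iii). We argue as in [3]. Lemma 2.2(ii), condition (iii) and Facts 1.1(ii) show by induction that every $J$ is steady on $O$. This gives (i). Moreover, by Lemma 2.2(ii) and condition (iii), for each $\varepsilon>0$ there is $\delta>0$ such that
$$y\in O,\quad W\text{ full},\quad\|y\|-\|Wy\|<\delta\qquad\Longrightarrow\qquad d(y,C)<\varepsilon .$$
Among $k>\|x_0\|/\delta$ consecutive full words, one loses less than $\delta$. Since $d(\cdot,C)$ decreases along a product, the uniform assertion follows.

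Now assume (i). For $y\in O$, let $O(y)\subseteq O$ be the closed orbit of $y$. Let $\chi(y)$ be the infimum of all $\varepsilon$ such that finitely many $\varepsilon$-balls cover $O(y)$. Words are nonexpansive, so $\chi$ is $1$-Lipschitz. Suppose $\chi(x_0)>0$, and consider the closed set $Z=\{y\in O:\chi(y)=\chi(x_0)\}$. From
$$O(y)=\{y\}\cup\bigcup_{i:\,P_iy\ne y}O(P_iy)$$
and Facts 1.1(i), we see that
$$\text{for each }y\in Z\text{ there is }i\text{ with }P_iy\in Z\text{ and }\|P_iy\|<\|y\|.\tag{3.4}$$

We contradict this by a descent in the manner of Brézis and Browder [5]. Starting from $y_0=x_0$, choose $y_{k+1}\in Z\cap O(y_k)$ and a word $W_k$ such that
$$\|y_{k+1}\|\le\inf\{\|z\|:z\in Z\cap O(y_k)\}+2^{-k},\qquad\|W_ky_k-y_{k+1}\|\le2^{-k}.$$
For fixed $k$, the sequence $(W_n\cdots W_ky)_n$ converges when $y=Wx_0$, by (i). By nonexpansivity it converges for all $y\in O$. Also $\|W_n\cdots W_ky_k-y_{n+1}\|\le2^{1-k}$ for $n\ge k$. Hence $(y_n)$ is Cauchy, and its limit $y$ lies in $Z\cap O(y_k)$ for every $k$.

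With $i$ from (3.4), the point $P_iy$ also lies in every $Z\cap O(y_k)$. So $\|y_{k+1}\|\le\|P_iy\|+2^{-k}$, and in the limit $\|y\|\le\|P_iy\|$. This contradicts (3.4). Thus $\chi(x_0)=0$, which is (ii). □

For subspaces, (ii) makes the closed convex hull of $O$ a compact invariant convex set, and Bauschke's hypotheses hold on that domain. So convergence of products of linear projections under all controls is always an instance of [3, Theorem 3.3] on a suitable domain.

**Corollary 3.4.** *For a von Neumann algebra $\mathcal M$, the following are equivalent.*

(i) *$\mathcal M$ is finite.*

(ii) *Every relaxed product onto finitely many closed convex sets affiliated with $\mathcal M$ converges in norm.*

(iii) *Every semigroup generated by finitely many projections of $\mathcal M$ has relatively compact orbits in $X$.*

(iv) *Every unrelaxed random product of three projections of $\mathcal M$ converges strongly.*

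*Proof.* The triple $(I,I,I)$ is locally Fredholm exactly when $\mathcal M$ is finite. So Theorem 3.2 gives (i)⇒(ii), and Theorem 3.3 gives (ii)⇒(iii)⇒(iv). If $\mathcal M$ is not finite, Theorem 3.2 yields a divergent product of three projections. Its control is random, by Lemma 2.2(i),(iii). □

*Remark 3.5.* For finite $\mathcal M$, the $P_i$ in an unrelaxed product may be replaced by nonexpansive mappings $T_i\colon X\to X$ that commute with $\mathcal U$ and satisfy condition (S): for bounded $(x_n)$, $\|x_n\|-\|T_ix_n\|\to0$ implies $x_n-T_ix_n\to0$. This covers all averaged mappings commuting with $\mathcal U$.

Indeed, the proof of Lemma 2.4 is unchanged. The proof of Lemma 2.2(ii) shows that $I-T_j$ tends to $0$ along $(x_n)$ and $(x_n')$. In Step 1 of Proposition 3.1, demiclosedness of $I-T_j$ puts $w$ and $w'$ in $C_j:=\operatorname{Fix}T_j$, an affiliated set. Step 2 becomes Lemma 2.5 with $f=I$, so the induction can start from $J=\varnothing$.

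We turn to rates for subspaces $C_i=p_iX$. A *round* is a finite composition of operators $I-\alpha(I-p_i)$, with $\alpha(2-\alpha)\ge\beta$, in which every index occurs. Its length is unrestricted, and $\alpha$ may vary from factor to factor.

**Theorem 3.6.** *Let $\tau$ be a faithful normal semifinite trace on $\mathcal M$. Let $p_1,\dots,p_N\in\mathcal M$ be projections, $N\ge2$, and let $P$ be the projection onto $\bigcap_ip_iX$. For $0<\lambda\le1$ put*
$$F(\lambda):=\max_J\tau\big(1_{]0,\lambda[}(\Delta_J)\big),\qquad\gamma:=\beta\Big(\frac\lambda{9N}\Big)^{N-1}.$$
*Suppose $F(\lambda)<\infty$. Then for every composition $W$ of $k\ge1$ rounds there is a projection $g\in\mathcal M$, depending on $W$, such that*
$$\tau(g)\le2(N-1)F(\lambda),\qquad\|(W-P)(I-g)\|\le e^{-\gamma k/4}.\tag{3.5}$$
*Consequently, every random relaxed product converges strongly to $P$. If $\tau(I)=1$, then also*
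$$\tau(|W-P|^2)\le2(N-1)F(\lambda)+e^{-\gamma k/2}.\tag{3.6}$$

*Proof. Step 1: one round $R$.* Number the indices in order of first use, and put $J_j=\{1,\dots,j\}$. Let
$$h=\bigvee_{j=2}^N1_{]0,\lambda[}(\Delta_{J_j}),\qquad\text{so that}\quad\tau(h)\le s:=(N-1)F(\lambda).$$
Fix $x\in(I-h)X$. Put $d_j=d(x,C_{J_j})$, and define $\ell\ge0$ by $\beta\ell^2=\|x\|^2-\|Rx\|^2$. Since $\ker\Delta_{J_j}=C_{J_j}$, the spectral theorem gives
$$d_j\le\kappa\max_{i\le j}d(x,C_i),\qquad\kappa:=\sqrt{N/\lambda}.$$
By Facts 1.1, $d_1\le\ell$. By the same facts, the point reached just before the first use of index $j+1$ is within $2d_j$ of $x$ and within $\ell$ of $C_{j+1}$. Hence $d_{j+1}\le\kappa(\ell+2d_j)$, and so $d_N\le(3\kappa)^{N-1}\ell$. This says that $\gamma d_N^2\le\|x\|^2-\|Rx\|^2$. Since $RP=PR=P$,
$$\|(R-P)x\|^2=\|Rx\|^2-\|Px\|^2\le(1-\gamma)d_N^2\le e^{-\gamma}\|x\|^2 .$$
Also $\|R-P\|\le1$.

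*Step 2: many rounds.* We have $W-P=(R_k-P)\cdots(R_1-P)$. If $s=0$, then $h=0$ for every round, and (3.5) holds with $g=0$.

Let $s>0$. Discarding an exceptional subspace for each round would cost trace $ks$; Fact 1.4 avoids this. By Step 1, $\mu_t(R_l-P)\le1$ for all $t$, and $\mu_t(R_l-P)\le e^{-\gamma/2}$ for $t\ge s$. As $\mu_t$ decreases in $t$,
$$\mu_{2s}(W-P)^{2s}\le\Lambda_{2s}(W-P)\le\prod_{l=1}^k\Lambda_{2s}(R_l-P)\le e^{-\gamma ks/2}.$$
This proves (3.5), with $g$ a spectral projection of $|W-P|$. Inequality (3.6) follows.

*Step 3: strong convergence.* By normality of $\tau$, $F(\lambda)\to0$ as $\lambda\downarrow0$. For fixed $x$, we have $\|gx\|\to0$ as $\tau(g)\to0$. Indeed, if $\tau(g_n)\le2^{-n}$, then $\bigvee_{l\ge n}g_l$ decreases to $0$, so $g_nx\to0$. Now use
$$\|(W-P)x\|\le e^{-\gamma k/4}\|x\|+\|gx\|,$$
choosing first $\lambda$ small and then $k$ large. A random control splits into infinitely many rounds, and $\|x_n-Px_0\|$ is decreasing. □

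For $\mathcal M=B(X)$ with its usual trace, $F(\lambda)$ is finite for some $\lambda$ exactly when all sums $\sum_{j\in J}C_j^\perp$ are closed. This recovers [3, Example 3.8]. When $\tau(I)<\infty$, the hypothesis holds automatically, as in the following examples.

**Example 3.7** ("Invariant subspaces on a group"). Let $\Gamma$ be any discrete group, and let $X=\ell_2(\Gamma;\mathbb C^m)$ with $m<\infty$. The operators commuting with left translations form a finite algebra. Hence every random relaxed product onto finitely many closed translation-invariant subspaces converges in norm to the projection of $x_0$ onto their intersection. Norm convergence persists if finitely many constraints $\|ax\|\le1$ are added, with each $a$ bounded and commuting with translations.

*Remark 3.8.* For subspaces and abelian $\Gamma$, one could apply Práger's theorem at each frequency. For a nonabelian free group, the algebra is a factor of type $\mathrm{II}_1$ and has no such decomposition.

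**Example 3.9** ("Stationary media"). Let a countable group $\Gamma$ act by measure-preserving maps on a probability space, and by translations $U_g$ on $\ell_2(\Gamma)$. Let $p_1(\omega),\dots,p_N(\omega)$ be measurable fields of projections with $p_i(g\omega)=U_gp_i(\omega)U_g^*$. Fix a random control and relaxation parameters, both independent of $\omega$. Then, *for almost every $\omega$, the product converges in norm from every starting point.*

Indeed, the bounded covariant fields form a von Neumann algebra with the faithful normal tracial state $\tau(a)=\mathbb E\langle a(\omega)\delta_g,\delta_g\rangle$, which does not depend on $g$. Let $W_n$ be the composition of the first $n$ steps. By (3.6), $\mathbb E\|(W_n-P)(\omega)\delta_g\|^2\to0$. The integrand decreases in $n$, so it tends to $0$ almost surely, for each of the countably many $g$. The claim follows by density. The exceptional null set is allowed to depend on the control and the parameters.

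*Remark 3.10.* Take $\Gamma=\mathbb Z$, and let $C_1$ consist of the signals with spectrum in a given arc. For $i\ge2$, let $C_i(\omega)$ consist of the signals $x$ for which $h_i*x$ vanishes on $S_i(\omega)$. Here the filters $h_i$ are finitely supported, and the $S_i$ are independent Bernoulli sets of density less than one.

Almost surely, arbitrarily long intervals miss all the $S_i$. Translates of a unit vector of $C_1$ into these intervals come arbitrarily close to every $C_i$. So whenever $C=\{0\}$, that is, whenever the samples determine the signal, bounded regularity fails. Example 3.9 gives norm convergence nevertheless.

**Example 3.11** ("Block Kaczmarz without a condition number"). Let $A$ be an integer matrix with $d$ columns and $\|A\|\le K$, where $K\ge2$. Divide its rows into $N\ge2$ blocks $A_i$, and let $C_i=\ker A_i$. Then every composition $W$ of $k\ge2$ rounds satisfies
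$$\frac1d\|W-P\|_{\mathrm F}^2\le\frac{8(N-1)^2\log K}{\log k}+\exp\Big(-\frac{\beta\sqrt k}{2(9N)^{N-1}}\Big).\tag{3.7}$$
Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The left side is the relative mean-square error of the block Kaczmarz method for a consistent system with isotropic initial error. The bound does not depend on the dimension, the condition number, or the order and length of the rounds.

To prove it, take $\tau=\frac1d\operatorname{Tr}$ and $B_J=K^{-2}\sum_{j\in J}A_j^*A_j$. Then $0\le B_J\le I$ and $B_J\le\Delta_J$, and $B_J$ and $\Delta_J$ have the same kernel. So the number of eigenvalues of $\Delta_J$ in $]0,\lambda[$ is at most the corresponding number $n$ for $B_J$. The product of the nonzero eigenvalues of $K^2B_J$ is a positive integer, whence $\lambda^n\ge K^{-2d}$. Thus
$$F(\lambda)\le\frac{2\log K}{\log(1/\lambda)}.$$
Insert $\lambda=k^{-1/(2N-2)}$ in (3.6).

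*Remark 3.12.* This count of small eigenvalues is Lück's [19]. The order $1/\log k$ in (3.7) cannot be improved, even for $N=2$ and $K=3$.

Take the rows $\delta_i-2\delta_{i+1}$ $(i<d)$ and $\delta_d$, and divide them by parity. Then $P=0$, and the rows within each block are orthogonal. The vector $v=(2^{1-i})_{i\le d}$ lies in one kernel and is at distance $2^{1-d}$ from the other. For $W=(p_2p_1)^k$ with $k=2^{d-2}$, telescoping gives $\|Wv-v\|\le\frac12\le\frac12\|v\|$. Hence
$$\frac1d\|W\|_{\mathrm F}^2\ge\frac1{4d}=\frac1{4\log_2k+8}.$$
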